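# Large Sample Limits to Estimating the Stochastic Discount Factor from Short-Lived Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the realized stochastic discount factor (SDF) can be estimated from short-lived stocks when the factors are latent. In our economy a known number $K\ge2$ of pervasive factors price all stocks. A cohort enters at each of $T$ dates, each stock lives $\tau$ periods, and $N$ stocks are alive at once. Residuals are independent across stocks and serially uncorrelated, and moment, weak-dependence and bounded-density conditions hold. When residual variances are constant over time, the minimax mean squared error is bounded away from zero for $\tau\le K$. It is $T^{-1}+N^{-1/3}$ for $\tau=K+1$, and $T^{-1}+N^{-1}+(\tau\sqrt N)^{-1}$ for $\tau\ge K+2$. These rates are exact up to a factor $N^{\varepsilon}$, and up to constants once $\tau\ge K+5$. The last rate also holds with time-varying variances when $\tau\ge 2K+9$. Prices are easier to learn than the path. With i.i.d. factors and i.i.d. stocks, two-period lives identify the Hansen–Jagannathan bound for any number of factors.

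**JEL classification codes:** G12, C38, C58

**Keywords:** stochastic discount factor, latent factors, unbalanced panel, minimax rate

## 1 Introduction

When markets offer no arbitrage, a single random variable, the stochastic discount factor (SDF), values every payoff. Pukthuanthong and Roll (2017) propose to read its realized path off the returns of individual stocks without naming any factor. Their estimator needs a long balanced panel, but most stocks do not live long.

Kim and Korajczyk (2018) respond by cutting the sample into short blocks and correcting the resulting bias. For prespecified factors, this gives a consistent estimator. For latent factors, they assume that the factors have already been estimated up to one rotation common to the whole sample (their Assumption 3). In their application this rotation is borrowed from the Fama–French factors. The original question therefore remains. Can the SDF be recovered from the returns of short-lived stocks alone, and how accurately?

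We answer it for a panel with $K\ge2$ latent factors in which equal cohorts enter at every date and live $\tau$ periods. Under Assumptions 1–3 below, the smallest attainable worst-case mean squared error is as follows.

| Lifetime | Minimax mean squared error | Exact up to |
|---|---|---|
| $\tau\le K$ | $1$ | constants |
| $\tau=K+1$ | $T^{-1}+N^{-1/3}$ | a factor $N^\varepsilon$ |
| $K+2\le\tau\le K+4$ | $T^{-1}+N^{-1/2}$ | a factor $N^\varepsilon$ |
| $\tau\ge K+5$ | $T^{-1}+N^{-1}+(\tau\sqrt N)^{-1}$ | constants |

Uniformly consistent estimation is thus possible exactly when stocks live more periods than there are factors. It requires no observed factor, no stability of the beta distribution across cohorts, and no relation between $N$ and $T$. Short lives do have a cost. For fixed $\tau$, the root mean squared error cannot fall below order $N^{-1/4}$, however long the history.

The threshold concerns the path of the SDF. If factors and stocks are i.i.d., one new stock per date, living two periods, identifies the value that the SDF assigns to a payoff observed along with the returns. It also identifies the bound of Hansen and Jagannathan (1991). The number of factors may be unknown or infinite.

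Large cross-sections have long been used to extract factors (Connor and Korajczyk, 1986). Gagliardini et al. (2016) treat unbalanced panels with observed factors, and Giglio and Xiu (2021) treat latent factors in long panels. Kelly et al. (2019) link stocks over time through observed characteristics. Zaffaroni (2025) applies principal components to individual stocks within short local windows. Our question is how far such windows can be joined when only returns are available.

We also add to the literature on factor models with missing data. Bai and Ng (2021) and Xiong and Pelger (2023) use long common histories. Aligning overlapping submatrices in sequence is the idea of Bishop and Yu (2014) and Zheng and Tang (2024), and we borrow it. In the uniform setting of the latter paper, the number of links is at most of the order of the square root of the overlap. It therefore stays bounded when lifetimes do. Lei and Ross (2026) allow general cohort overlap with $T$ fixed. We need a diverging number of links with bounded overlaps, some of them nearly singular.

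Graph-based variance bounds are known for fixed effects, matrix completion and synchronization (Jochmans and Weidner, 2019; Chen et al., 2024; Boumal et al., 2014). Our $(\tau\sqrt N)^{-1}$ lower bound is in their spirit. It combines the van Trees inequality (Gill and Levit, 1995) with the slow rotation of Mermin and Wagner (1966). The first two rows of the table arise from other mechanisms. The moments behind our two-period result adapt those of Kong and Valiant (2018).

Section 2 describes the economy and the estimators. Section 3 shows that their rates cannot be improved beyond the factors in the table. Section 4 turns to prices, and Section 5 concludes. Proofs are collected in the appendices.

## 2 Economy

Excess returns obey exact factor pricing:

$$R_{it}=\beta_i'f_t+e_{it}. \tag{2.1}$$

Neither $f_t\in\mathbb R^K$ nor $\beta_i$ is observed. The number $K\ge2$ is fixed and known. For $c=2-\tau,\dots,T$, cohort $c$ consists of $n\ge2$ stocks observed at dates $c,\dots,c+\tau-1$. Hence $N=n\tau$ stocks are alive at each date $1,\dots,T$. We take $T\ge\max(\tau,K)$.

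The factors have constant mean $\mu$ and a constant nonsingular second moment, which we normalize to $\mathbb E[f_tf_t']=I$. Then $\|\mu\|\le1$, and the SDF for excess returns is

$$m_t=1-\mu'f_t. \tag{2.2}$$

We evaluate an estimator by

$$\operatorname{Risk}(\widehat m)=\mathbb E\Big[\frac1T\sum_{t=1}^T(\widehat m_t-m_t)^2\Big].$$

For a set $D$ of dates, $F[D]$ is the matrix with rows $f_t'$, $t\in D$. Brackets select dates from other arrays in the same way. We write $\|\cdot\|$ for the spectral norm and $+$ for the pseudoinverse. Put

$$\omega_D=\Big\|\frac1{|D|}\sum_{t\in D}f_t-\mu\Big\|^2+\Big\|\frac1{|D|}\sum_{t\in D}f_tf_t'-I\Big\|^2 .$$

Fix constants $A$ and $(c_p)_{p\ge1}$.

**Assumption 1.** *For every date $t$, interval $D$ and $p\ge 1$, $\mathbb E\|f_t\|^p\le c_p$ and $\mathbb E(|D|\omega_D)^p\le c_p$. Given the earlier factors, $f_t$ has a density bounded by $A$.*

**Assumption 2.** *The betas are independent of each other and of the factors, with $\mathbb E\|\beta_i\|^p\le c_p$ and $\mathbb E[\beta_i\beta_i']\succeq I/A$. Given all factors and betas, the residual vectors $e_i\in\mathbb R^\tau$ are independent, have mean zero and uncorrelated coordinates, and satisfy $\mathbb E|x'e_i|^p\le c_p\|x\|^p$ for all $x$ and $p$.*

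**Assumption 3.** *The conditional variance of $e_{it}$ does not depend on $t$.*

Assumption 1 allows weakly dependent factors with time-varying conditional moments. Assumption 2 lets each stock draw its beta from its own distribution, and it implies $\mathbb E[m_tR_{it}]=0$. We use Assumption 3 only when lifetimes are short.

### 2.1 Motivation using Balanced Blocks

If the factors were observed on an interval $D$, the linear SDF that prices them in sample would be the residual from regressing a vector of ones on $F[D]$. Its mean squared error is of order $1/|D|$. The residual depends only on the column space of $F[D]$, so principal components can replace the factors within a balanced block. A single block, however, leaves an error of order $1/\tau$.

To do better, we must express neighboring blocks in one basis. Heuristically, a splice based on $N$ stocks and $\tau$ dates has error variance $1/(N\tau)$. A span of $L$ dates needs $L/\tau$ splices. If their errors add up like a random walk, the total error is $1/L+L/(N\tau^2)$. This is smallest at $L=\tau\sqrt N$.

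When $\tau=K+1$, consecutive cohorts share exactly $K$ dates. About once in $L$ dates, the smallest singular value of the shared factor matrix is of order $1/L$. That splice alone has variance $L^2/N$, and the best span shrinks to $L=N^{1/3}$.

### 2.2 Unbalanced Panel Estimator

#### 2.2.1 Chained SDF Estimator

A *chain* on an interval $D$ has links $j=1,\dots,k$ and *junctions* $O_0,\dots,O_k$, which are intervals of at least $K$ dates. Link $j$ consists of:

- a group $\mathcal N_j$ of $M$ stocks, disjoint from the other groups;
- two intervals $I_j$ and $\widetilde I_j$, equal or disjoint, on which the whole group is observed, with $O_{j-1}\cup O_j\subset I_j$ and $|\widetilde I_j|\ge K$;
- a *core* $D_j\subset I_j$, where the cores partition $D$.

We allow $I_j=\widetilde I_j$ only under Assumption 3. Disjoint intervals remove the residual variances altogether, as in Madansky (1964).

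Let $U_j$ contain the leading $K$ left singular vectors of $M^{-1}\sum_{i\in\mathcal N_j}R_i[I_j]R_i[\widetilde I_j]'$. Splice them by

$$X_1=U_1,\qquad X_{j+1}=U_{j+1}\,U_{j+1}[O_j]^+X_j[O_j]. \tag{2.3}$$

Stack the $X_j[D_j]$ into $\widehat F$. The *chained estimator* on $D$ is

$$\widehat m[D]=\mathbf 1-\widehat F\widehat F^+\mathbf 1. \tag{2.4}$$

Our first design merges $h=\lceil\tau/(30K)\rceil$ cohorts per link. For $j=1,\dots,\lceil T/h\rceil$, group $j$ consists of cohorts $(j-2)h+2,\dots,(j-1)h+1$. Its $M=nh$ stocks share $\tau-h+1$ dates, starting at $(j-1)h+1$. Let $I_j$ be the first $\ell+h$ of these dates, and set

$$D_j=\{(j-1)h+1,\dots,jh\},\qquad O_j=\{jh+1,\dots,jh+\ell\}.$$

Under Assumption 3, take $\ell=\tau-2h+1$ and $\widetilde I_j=I_j$. Otherwise take $\ell=\lceil(\tau-2h+1)/2\rceil$ and let $\widetilde I_j$ be the remaining shared dates.

Put $J=\min(\lceil T/h\rceil,\lceil\sqrt M\rceil)$. Divide the links into consecutive chains of at least $J$ and fewer than $2J$ links, and apply (2.4) to each chain.

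**Theorem 2.1.** *Let Assumptions 1 and 2 hold. Suppose that $\tau\ge2K+9$, or that $\tau\ge K+5$ and Assumption 3 holds. Then*

$$\operatorname{Risk}(\widehat m)\le C\Big(\frac1T+\frac1N+\frac1{\tau\sqrt N}\Big),$$

*where $C$ depends only on $K$, $A$ and $(c_p)$.*

The estimator restarts after about $\sqrt N$ links, before its basis has drifted too far. It never needs one rotation for the whole sample.

#### 2.2.2 Lifetimes Close to the Number of Factors

For $K+1\le\tau\le K+4$, the estimator must also detect nearly singular junctions. It steps around them when it can and breaks the chain otherwise. Put $(d,\gamma)=(1,1/3)$ if $\tau=K+1$, and $(d,\gamma)=(2,1/2)$ otherwise. Let $J=\lceil n^\gamma\rceil$ and $B_t=\{t,\dots,t+K-1\}$.

Split each cohort into a pilot half and a main half, each with $M=\lfloor n/2\rfloor$ stocks. Form the $\tau\times\tau$ second moment matrix of the pilot returns of cohort $t$, and subtract its smallest eigenvalue times the identity. For $t<t'\le t+d$, let $\widehat\Delta_{tt'}$ be the absolute determinant of the submatrix with rows $B_t$ and columns $B_{t'}$. The cost of the step $(t,t')$ is

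$$\widehat c_{tt'}=\min\{1,\ J/(n\widehat\Delta_{tt'}^2)\}.$$

Divide $1,\dots,T$ into segments with lengths between $\min(J,T)$ and $2J$. In a segment $[a,b)$, choose a cheapest increasing path from $a$ to $b$ with steps of length at most $d$.

A step $(t,t')$ of cost one is *broken*, and we set $\widehat m=0$ on $[t,t')$. Every other step is a link. Its group is the main half of cohort $t$, and $I_j=\widetilde I_j$ is that cohort's life. Its junctions are $B_t$ and $B_{t'}$, and its core is $[t,t')$. Apply (2.4) to each maximal run of links.

**Theorem 2.2.** *Let Assumptions 1–3 hold and $K+1\le\tau\le K+4$. For every $\varepsilon>0$,*

$$\operatorname{Risk}(\widehat m)\le C_\varepsilon N^\varepsilon\big(T^{-1}+N^{-\gamma}\big).$$

## 3 Performance Limits of SDF Estimators in a Gaussian Economy

Let $\iota$ be the first unit vector and $0<\theta\le1$. In the *Gaussian economy*, $f_t\sim N(\theta\iota,I)$ and $e_{it}\sim N(0,1)$. A stock in cohort $c$ has $\beta_i=G_cb_i$ with $b_i\sim N(0,I)$. All these variables are independent, and the matrices $G_c$ satisfy $\|G_c-I\|\le1/2$. The SDF is

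$$m_t=1-\kappa f_{t1},\qquad \kappa=\theta/(1+\theta^2).$$

After the first factor is rescaled, these economies satisfy Assumptions 1–3 with common constants. From now on, $A$ and $(c_p)$ are at least that large.

**Theorem 3.1.** *There is a constant $c>0$, depending only on $K$, such that every estimator satisfies the following.*

*(i) If $\theta=1$ and all $G_c=I$, then for every $\tau$ and every $1\le t\le T$,*

$$\mathbb E(\widehat m_t-m_t)^2\ge c\Big(\frac1T+\frac1N+\frac1{\tau\sqrt N}\Big).$$

*(ii) If $\tau=K+1$ and $\theta=1$, then $\sup_{(G_c)}\operatorname{Risk}(\widehat m)\ge cN^{-1/3}$.*

*(iii) If $\tau\le K$, all $G_c=I$, and $\theta$ is a suitable constant depending on $K$, then $\operatorname{Risk}(\widehat m)\ge c$.*

Parts (i) and (iii) concern a single economy, so they apply to a researcher who knows every population parameter. Part (ii) uses the freedom of cohorts to have different beta distributions.

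The proof of (i) also covers a panel in which each stock is confined to one of a set of disjoint blocks of length $\tau$. There it gives the bound $1/(20\tau)$. Stable cross-sectional moments of the betas therefore cannot substitute for overlap between blocks.

Let $\operatorname{Risk}^*$ be the infimum over estimators of the supremum of the risk over all economies satisfying Assumptions 1–3. The three theorems together give our main result.

**Corollary 3.1.** *Put $r=1$ for $\tau\le K$, $r=T^{-1}+N^{-1/3}$ for $\tau=K+1$, and $r=T^{-1}+N^{-1}+(\tau\sqrt N)^{-1}$ for $\tau\ge K+2$. For every $\varepsilon>0$,*

$$c\,r\le\operatorname{Risk}^*\le C_\varepsilon N^\varepsilon r .$$

*The factor $N^\varepsilon$ can be dropped if $\tau\le K$ or $\tau\ge K+5$. For $\tau\ge2K+9$, the minimax risk has order $r$ without Assumption 3 as well.*

The upper bound for $\tau\le K$ is attained by $\widehat m=0$. For $\tau\ge K+5$, short-lived stocks achieve the familiar order $T^{-1}+N^{-1}$ exactly when $\tau\sqrt N$ is at least of order $\min(N,T)$.

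## 4 Application to the Prices of Observed Payoffs

Often the object of interest is $\mathbb E[m_tx_t]$ for an observed payoff $x_t$. In this section we replace Assumptions 1–3 by the following.

**Assumption 4.** *The pairs $(f_t,x_t)$ are i.i.d. The pairs $(\beta_i,e_i)$ are i.i.d. and independent of them. All have finite fourth moments. Moreover $\mathbb E[e_i\mid\beta_i]=0$, the coordinates of $e_i$ are uncorrelated, and $V=\mathbb E[\beta_i\beta_i']$ is injective.*

Factors and betas may now lie in a separable Hilbert space. We define $m_t$ as the residual from projecting $1$ on the closed span of the coordinates of $f_t$, which agrees with (2.2). Pick one stock $i(t)$ from each cohort $t$, and set

$$y_t=R_{i(t),t}R_{i(t),t+1},\qquad \eta_j(x)=\mathbb E[x_1y_1\cdots y_j],\qquad\eta_0(x)=\mathbb E[x_1].$$

**Theorem 4.1.** *Let Assumption 4 hold, with $\tau\ge2$ and $\varsigma=\mathbb E[R_{it}^2]>0$. For any finite or infinite number of factors,*

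$$\mathbb E[m_tx_t]=\lim_{k\to\infty}\sum_{j=0}^k\binom kj(-\varsigma)^{-j}\eta_j(x). \tag{4.1}$$

*If $K$ is finite, the matrix $(\eta_{j+l}(1))_{j,l\ge1}$ has rank at most $K$. If that rank is known, $\mathbb E[m_tx_t]$ has a $\sqrt T$-consistent estimator.*

Since $\mathbb E[m_t]=\mathbb E[m_t^2]$, the choice $x_t=1$ gives the squared Hansen–Jagannathan bound $1/\mathbb E[m_t]-1$. The economy in Theorem 3.1(iii) satisfies Assumption 4. So for $2\le\tau\le K$, prices can be identified even though the path cannot be recovered.

## 5 Conclusion

In the economies of Section 2, the SDF can be estimated uniformly consistently from returns alone exactly when lifetimes exceed the number of factors. For a fixed lifetime and a long history, the exponent of $1/N$ in the minimax risk is $0$ below this threshold, $1/3$ at $\tau=K+1$, and $1/2$ above it.

We have not removed the factor $N^\varepsilon$ for the four lifetimes nearest the threshold. Nor have we located the threshold under time-varying residual variances. Weak factors, cross-sectionally correlated residuals and return-dependent exit are outside the model.

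## A Proofs

The lemmas cited here are proved in Appendix B. Constants $c$ and $C$ depend only on $K$, $A$, $(c_p)$ and fixed auxiliary parameters. We write $s(Y)$ for the $K$-th singular value of a matrix $Y$. We abbreviate $s(D)=s(F[D])$ and put $\Delta_t=|\det F[B_t]|$.

For link $j$, define

$$V_j=\frac1M\sum_{i\in\mathcal N_j}\beta_i\beta_i',\qquad Z_j=\frac1M\sum_{i\in\mathcal N_j}R_i[I_j]R_i[\widetilde I_j]'-F[I_j]V_jF[\widetilde I_j]'-\Sigma_j .$$

Here $\Sigma_j=0$ if the two intervals are disjoint. Otherwise $\Sigma_j$ is the group's average conditional residual variance times the identity. Put

$$z_j=\frac{\|Z_j\|_F}{\tau},\qquad u_j=1+\big(\|F[I_j]\|_F+\|F[\widetilde I_j]\|_F\big)\sqrt{\frac{1+\operatorname{tr}V_j}{\tau}},$$

$$g_j=\max\Big\{1,\frac{\sqrt\tau}{s(O_{j-1})},\frac{\sqrt\tau}{s(O_j)}\Big\},\qquad\widetilde g_j=\max\Big\{1,\frac{\sqrt\tau}{s(\widetilde I_j)}\Big\},\qquad q_j=g_j\widetilde g_j,$$

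$$\rho_j=u_jq_jz_j,\qquad Q=\sum_j\rho_j^2,\qquad v=\frac1{M\tau}\sum_ju_j^2q_j^2 .$$

A chain is *regular* if $V_j\succeq I/(2A)$ for all $j$. A regression residual satisfies $\sum_{t\in D}\widehat m_t^2\le|D|$, so the chained estimator always obeys

$$\sum_{t\in D}(\widehat m_t-m_t)^2\le C|D|(1+\omega_D). \tag{A.1}$$

**Proof of Theorem 2.1** We have $\tau/h\le30K$, so $M$ is of order $N$. If $\tau\le30K$, then $h=1$, and each $O_j$ and $\widetilde I_j$ has at least $K+4$ dates. If $\tau>30K$, then $h\le\tau/15$, and each has at least $13K\ge K+8$ dates. In both cases each has at least $\tau/4$ dates.

By Lemma B.1, $g_j$ and $\widetilde g_j$ have bounded moments of every order below 5, and of every order below 9 when $\tau>30K$. Lemma B.2 and Hölder's inequality give

$$\mathbb E[u_j^2q_j^2]\le C,\qquad\mathbb E\rho_j^2\le C/M,\qquad\text{and, if }\tau>30K,\quad\mathbb E\rho_j^4\le C/M^2 .$$

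Consider one chain. It has $k<2J\le4\sqrt M$ links and $|D|=kh\ge Jh$ dates. Hence

$$\mathbb E\omega_D\le\frac CT+\frac C{\tau\sqrt M},\qquad\mathbb Ev\le\frac C{\tau\sqrt M},\qquad\frac{\tau\,\mathbb EQ}{|D|}\le\frac CM .$$

If $\tau\le30K$, then $\mathbb E\min(1,Q^2)\le\mathbb EQ\le C/(\tau\sqrt M)$. If $\tau>30K$, then $\mathbb EQ^2\le Ck^2/M^2\le C/M$.

By Lemma B.2, the chain is irregular with probability at most $CkM^{-2}\le C/M$. Use (A.1) on that event and Lemma B.4 on its complement. This bounds the expected loss per date on $D$ by the stated rate. The chains cover $1,\dots,T$ and have total length at most $2T$, which proves the theorem. □

**Proof of Theorem 2.2** The risk is bounded, so we may take $n$ large. Fix a segment and a small $\zeta>0$. Let $\mathcal X$ be generated by the factors, the betas and the pilot residuals. Let $\Omega\in\mathcal X$ be the event that, for all dates, subintervals and cohorts involved in the segment:

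- $\|f_t\|\le n^\zeta$ and $|D|\omega_D\le n^\zeta$;
- both halves of each cohort satisfy $\|V-\mathbb EV\|\le1/(2A)$;
- each pilot half satisfies $\|Z\|\le n^{-1/2+\zeta}$.

There are $O(n)$ conditions. Assumption 1 and Lemma B.2 give $\mathbb P(\Omega^c)\le Cn^{-4}$. The bound (A.1) holds on the whole segment, so by Cauchy–Schwarz $\Omega^c$ contributes $O(1)$ to the segment's expected total loss.

*Step 1: the pilot costs are accurate.* Since $\tau>K$, the smallest eigenvalue of the pilot matrix is within $\|Z\|$ of the average residual variance. Thus on $\Omega$,

$$\big|\widehat\Delta_{tt'}-\Delta_t\Delta_{t'}\det V\big|\le Cn^{-1/2+2K\zeta}=o\big(\sqrt{J/n}\big),$$

and $\det V$ is bounded above and away from zero. It follows that $\widehat c_{tt'}\le Cc_{tt'}$, where

$$c_{tt'}=\min\{1,\ J/(n\Delta_t^2\Delta_{t'}^2)\}.$$

On an unbroken step $\widehat\Delta_{tt'}>\sqrt{J/n}$, and so $\widehat\Delta_{tt'}\le C\Delta_t\Delta_{t'}$.

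*Step 2: the cost bounds the loss.* For a link $(t,t')$ we have $s(I_j)\ge\max\{s(B_t),s(B_{t'})\}$. Also $s(B_t)\ge\Delta_t/\|F[B_t]\|^{K-1}$. On $\Omega$ this gives

$$q_j\le Cn^{2K\zeta}/\widehat\Delta_{tt'},\qquad u_j\le Cn^\zeta,\qquad\mathbb E[z_j^2\mid\mathcal X]\le Cn^{2\zeta-1},$$

where the last bound is from Lemma B.2.

The chosen path is $\mathcal X$-measurable, and $|D|\le2J$ for each run. By Lemma B.4, a run has conditional expected total loss at most $Cn^{C\zeta}(1+\sum\widehat c_{tt'})$, with the sum over its links. Here and below, the constant in the exponent depends only on $K$. A broken step loses at most $Cn^{2\zeta}$. The number of runs is at most one plus the number of broken steps, and each broken step costs one. The chosen path is cheapest, so on $\Omega$ the conditional expected loss on the segment is at most

$$Cn^{C\zeta}\Big(1+\min_{\text{paths}}\sum c_{tt'}\Big). \tag{A.2}$$

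*Step 3: a cheap path exists.* For $0<\alpha<1$ we have $c_{tt'}\le(J/n)^\alpha(\Delta_t\Delta_{t'})^{-2\alpha}$.

If $d=1$, take $\alpha<1/2$. By Lemma B.1, the only path has expected cost at most $CJ(J/n)^\alpha\le Cn^{(1-2\alpha)/3}$.

If $d=2$, put $\chi_t=-\log\min(1,\Delta_t)$ and fix a large integer $r$. Cut the segment into blocks of $r$ dates. In each complete block, call a date that minimizes $\chi_t$ its *anchor*. Between consecutive anchors, pass through all the even dates or through all the odd dates, whichever have the smaller sum of $\chi_t$. All steps then have length at most two.

Let $S$ be the sum of $\chi_t$ over the two blocks. The two anchors contribute at most $S/r$, and the chosen dates between them at most $S/2$. Each of these steps therefore has $\chi_t+\chi_{t'}\le(1/2+1/r)S$. By Lemma B.1, their total expected cost is at most $C(J/n)^\alpha$ whenever $\alpha(1+2/r)<1$.

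At most $3r$ steps are needed before the first anchor and after the last. The whole path thus has expected cost at most $C(1+n^{(1-\alpha)/2})$.

Take $\alpha$ near $1/2$ in the first case and near $1$ in the second, and take $\zeta$ small. The expectation of (A.2) is then at most $C_\varepsilon n^\varepsilon$. There are at most $T/\min(J,T)$ segments, and $n$ is of order $N$. □

**Proof of Theorem 3.1** *Part (i).* Fix $t$ and numbers $(a_s)$ with $a_t=1$. We apply Lemma B.5 to the field

$$\mathcal D=f_{t2}\sum_sa_s\Big(f_{s1}\frac\partial{\partial f_{s2}}-f_{s2}\frac\partial{\partial f_{s1}}\Big).$$

Since $\kappa=1/2$, we have $\mathbb E[\mathcal Dm_t]=1/2$. The prior term is $\Xi=f_{t1}-f_{t2}\sum_sa_sf_{s2}$, and $\mathbb E\Xi^2=2+\|a\|^2$.

Let $W_i$ be the life of stock $i$. Its likelihood is unchanged when all factors in $W_i$ are rotated together. In its score we may therefore replace $a_s$ by $a_s-\bar a_i$, for any constant $\bar a_i$. Stocks are independent given the factors, and revealing $\beta_i$ can only increase Fisher information. Hence

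$$\mathcal I\le\sum_i\sum_{s\in W_i}(a_s-\bar a_i)^2\,\mathbb E\big[f_{t2}^2(f_{s1}^2+f_{s2}^2)\big].$$

The last expectation is at most 5, and $\|a\|\ge1$. Therefore

$$\mathbb E(\widehat m_t-m_t)^2\ge\frac1{20}\Big\{\|a\|^2+\sum_i\sum_{s\in W_i}(a_s-\bar a_i)^2\Big\}^{-1}. \tag{A.3}$$

We bound the expression in braces for three choices of $a$.

- For $a\equiv1$ and $\bar a_i=1$, it is the number of dates, which is at most $3T$.
- For the indicator of $t$ and $\bar a_i=0$, it is $1+N$.
- For $a_s=(1-|s-t|/L)_+$ with $L=\lceil\tau\sqrt N\rceil$, let $\bar a_i$ be the value of $a$ at the birth of stock $i$. At most $3L$ cohorts contribute, each at most $n\tau^3/L^2$. The expression is at most $2L+3N\tau^2/L\le C\tau\sqrt N$.

This proves (i). For disjoint blocks, take $a$ to be the indicator of the block containing $t$.

*Part (ii).* Put $L=K^2\lceil n^{1/3}\rceil$. If $T<4L$, part (i) suffices. Otherwise at least half of the dates satisfy $L\le t_0\le T-L$. Fix such a $t_0$.

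Draw the $G_c$ independently of each other and of the factors, from a smooth density on $\{\|G-I\|\le1/2\}$ that vanishes at the boundary and has finite Fisher information. It suffices to bound the Bayes risk at $t_0$.

*Step 1: the field.* Define $\nu_t\in\mathbb R^K$ and $\delta_t$ by

$$\nu_t'x=\det(x,f_{t-K+1},\dots,f_{t-1}),\qquad\delta_t=\nu_t'f_{t-K}.$$

Then $\nu_t'f_s=0$ for $t-K<s<t$.

Let $\psi$ be smooth with values in $[0,1]$. Let it equal one on $[-1,1]\times\{1\le\|\nu\|\le2\}$ and vanish outside $\mathcal B=[-2,2]\times\{1/2\le\|\nu\|\le3\}$. Put

$$w_t=\psi(L\delta_t,\nu_t),\qquad\mathcal T_-=(t_0-L,t_0],\qquad\mathcal T_+=(t_0+K,t_0+K+L],$$

$$S_\pm=\sum_{t\in\mathcal T_\pm}w_t\nu_t\nu_t',\qquad\alpha_t=\mp\, w_t\,\nu_t'\operatorname{adj}(S_\pm)\,\iota\,\det S_\mp\quad(t\in\mathcal T_\pm).$$

Set $\alpha_t=0$ at other dates, and $x_s=\sum_{t\le s}\alpha_t\nu_t$. Then $x_{t_0}=\det S_-\det S_+\,\iota$, and $x_s=0$ outside $(t_0-L,t_0+K+L)$. The field is

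$$\mathcal Df_s=\iota\,x_s'f_s,\qquad\mathcal DG_c=-x_{c+K}\,\iota'G_c .$$

Call $t\in\mathcal T_-\cup\mathcal T_+$ *active* if $(L\delta_t,\nu_t)\in\mathcal B$, and let $W$ be the number of active dates. Given $\nu_t$, the variable $\delta_t$ is $N(\nu_{t1},\|\nu_t\|^2)$. So each date is active with probability at most $C/L$. These events are independent along each residue class modulo $K$. All moments of $W$ are therefore bounded uniformly in $L$. Also $\sum_t|\alpha_t|(1+\|\nu_t\|)\le CW^{2K}$.

*Step 2: the numerator.* The law of $\nu_t$ has full support. The same conditional normal law then gives $\mathbb E[w_t\nu_t\nu_t']\succeq cI/L$. Keep $L/K$ independent terms of $S_\pm$. By the Cauchy–Binet formula,

$$\mathbb E\det S_\pm\ge\binom{L/K}{K}K!\,\det\mathbb E[w_t\nu_t\nu_t']\ge c .$$

The variables $S_-$, $S_+$ and $f_{t_0}$ are independent. Thus $|\mathbb E[\mathcal Dm_{t_0}]|=\frac12\mathbb E\det S_-\,\mathbb E\det S_+\ge c$.

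*Step 3: the data term.* For $c\le s\le c+K$,

$$\mathcal D(G_c'f_s)=-G_c'\iota\sum_{s<t\le c+K}\alpha_t\nu_t'f_s .$$

This vanishes unless $s=c$, where it equals $-G_c'\iota\,\alpha_{c+K}\delta_{c+K}$. At active dates $|\delta_t|\le2/L$. Revealing the $b_i$ therefore gives

$$\mathcal I\le Cn\,\mathbb E\sum_t\alpha_t^2\delta_t^2\le Cn/L^2.$$

*Step 4: the prior term.* Given the factors, the contributions of the $G_c$ to $\Xi$ are independent and centered, with variances at most $C\|x_{c+K}\|^2$. Their sum has second moment at most $CL$.

On the factors, $\mathcal D=\sum_t\alpha_t\mathcal D_t$, where $\mathcal D_tf_s=\iota\,\nu_t'f_s\mathbf 1\{s\ge t\}$. Their contribution to $\Xi$ is

$$\sum_t\mathcal D_t\alpha_t+\sum_sx_s'\{\iota-f_s(f_{s1}-1)\}. \tag{A.4}$$

The field $\mathcal D_t$ leaves $f_{r-K},\dots,f_{r-1}$ fixed if $r\le t$. If $r>t$, it moves all of them by the same linear map $\iota\nu_t'$, because $\nu_t'$ annihilates those dated before $t$. In that case

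$$\mathcal D_t\delta_r=\nu_{t1}\delta_r,\qquad\mathcal D_t\nu_r=\nu_{t1}\nu_r-\nu_{r1}\nu_t .$$

For active $t$, it follows that $\mathcal D_t(w_r\nu_r\nu_r')$ is bounded uniformly in $L$ and vanishes unless $r$ is active. For inactive $t$, $\mathcal D_t\alpha_t=0$. So the first sum in (A.4) is at most $CW^{2K}$ in absolute value.

The vectors in braces in (A.4) are i.i.d. and centered. By summation by parts, the second sum is bounded by $CW^{2K}$ times the largest norm of their partial sums over $2L+K$ dates. Cauchy–Schwarz and Doob's inequality bound its second moment by $CL$.

Lemma B.5 now gives a Bayes risk of at least $c/(L+n/L^2)$, which is of order $N^{-1/3}$.

*Part (iii).* Let $\Gamma=(f_s'f_t)_{|s-t|<K}$. Since $\tau\le K$, the law of the returns $R$ given the factors depends only on $\Gamma$. Put $\widehat x_t=(1-\widehat m_t)/\kappa$ and $\Lambda=\sum_{t=1}^T(\widehat x_t-f_{t1})^2$. We first study these same statistics under the law $\mathbb P_0$ in which the factors have mean zero.

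Take $t\in\{K,2K,\dots,kK\}$, where $k=\lfloor T/K\rfloor$, and let $\bar\nu_t=\nu_t/\|\nu_t\|$. Apply the reflection $I-2\bar\nu_t\bar\nu_t'$ to every $f_s$ with $s\ge t$. It fixes $f_{t-K+1},\dots,f_{t-1}$, so it preserves $\Gamma$. It therefore preserves the joint law of $(f,R)$ under $\mathbb P_0$. It also fixes every variable measurable with respect to $\mathcal H_t=\sigma(\Gamma,R,f_s:s<t)$.

The reflection moves $f_{t1}$ by $2d_t$, where $d_t=|\bar\nu_{t1}|\,|\bar\nu_t'f_t|$. The distance $|\bar\nu_t'f_t|$ is a function of $\Gamma$, so $d_t$ is $\mathcal H_t$-measurable. One of the two values of $f_{t1}$ is at least $d_t$ away from $\widehat x_t$. Hence

$$\mathbb E_0\big[e^{-(\widehat x_t-f_{t1})^2}\mid\mathcal H_t\big]\le\varphi_t:=\tfrac12\big(1+e^{-d_t^2}\big).$$

Successive conditioning over these $k$ dates gives $\mathbb E_0[e^{-\Lambda}/\prod\varphi_t]\le1$. The $\varphi_t$ depend on disjoint blocks of factors, so they are i.i.d. Their mean $\bar\varphi<1$ depends only on $K$. By Cauchy–Schwarz, $\mathbb E_0e^{-\Lambda/2}\le\bar\varphi^{k/2}$.

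The Kullback–Leibler divergence of $\mathbb P_\theta$ from $\mathbb P_0$ is at most $3T\theta^2/2$. The Donsker–Varadhan inequality states that $\mathbb E_\theta Y\le\mathrm{KL}+\log\mathbb E_0e^Y$. With $Y=-\Lambda/2$ it gives

$$\mathbb E_\theta\Lambda\ge k\log(1/\bar\varphi)-3T\theta^2 .$$

We have $k\ge T/(2K)$. The choice $\theta^2=\log(1/\bar\varphi)/(12K)$ yields $\operatorname{Risk}(\widehat m)\ge\kappa^2\log(1/\bar\varphi)/(4K)$. □

**Proof of Theorem 4.1** On square-integrable functions of $(f,x)$, define $\mathcal K\phi=f'V\,\mathbb E[f\phi]$. This operator is self-adjoint and nonnegative, with trace $\mathbb E[f'Vf]\le\varsigma$. Its kernel is $\{\phi:\mathbb E[f\phi]=0\}$. Thus $m$ is the projection of $1$ on its kernel.

Given the factors and payoffs, the $y_t$ are independent with means $f_t'Vf_{t+1}$. Integrating out $f_{j+1},\dots,f_2$ in turn gives $\eta_j(x)=\langle x,\mathcal K^j1\rangle$. The sum in (4.1) is therefore $\langle x,(I-\mathcal K/\varsigma)^k1\rangle$. By the spectral theorem it converges to $\langle x,m\rangle$.

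Now let $K$ be finite. Let $\lambda_1,\dots,\lambda_r$, with $r\le K$, be the distinct positive eigenvalues whose eigenspaces are not orthogonal to $1$. For $j\ge1$ we have $\eta_j(1)=\sum_kw_k\lambda_k^j$ with all $w_k>0$. By the Vandermonde factorization, $(\eta_{j+l}(1))_{j,l\ge1}$ has rank $r$, and its leading $r\times r$ block is nonsingular.

The coefficients of $p(\lambda)=\prod_k(1-\lambda/\lambda_k)=1+\sum_{l=1}^rp_l\lambda^l$ are then the unique solution of

$$\sum_{l=1}^r\eta_{j+l}(1)\,p_l=-\eta_j(1),\qquad j=1,\dots,r.$$

Since $m=p(\mathcal K)1$, we obtain $\mathbb E[mx]=\eta_0(x)+\sum_lp_l\eta_l(x)$. This is a smooth function of finitely many moments. Each is the mean of a stationary, finitely dependent sequence with finite variance. Substituting sample averages gives a $\sqrt T$-consistent estimator. □

## B Supplementary Proofs

**Lemma B.1.** *Under Assumption 1, for each integer $r\ge1$ and each $0<p<1$,*

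$$\mathbb E\prod_{t=a}^{a+r-1}\min(1,\Delta_t)^{-p}\le C .$$

*If $D$ is an interval of at least $K+r-1$ dates and $0<p<r$, then $\mathbb E\big(\sqrt{|D|}/s(D)\big)^p\le C$.*

**Proof** Apply Gram–Schmidt to $f_{s-1},f_{s-2},\dots$, in this order, and complete the result to an orthonormal basis measurable with respect to the past. Let $x_{s1},\dots,x_{sK}$ be the coordinates of $f_s$ in this basis. The distance from $f_s$ to the span of its $k$ predecessors is at least $|x_{s,k+1}|$. Hence $\Delta_t\ge\prod_{k=0}^{K-1}|x_{t+k,k+1}|$.

No coordinate is used for two different values of $t$. The product in the lemma is therefore at most $\prod_sY_s^p$, where $Y_s=\prod_k\min(1,|x_{sk}|)^{-1}$ and $s$ ranges over $K+r-1$ dates. For $p<p'<1$, the density bound gives

$$\mathbb E\big[Y_s^{p'}(1+\|f_s\|)^{-2K}\mid\text{past}\big]\le A\Big(\int\frac{\min(1,|x|)^{-p'}}{(1+|x|)^2}\,dx\Big)^K .$$

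Condition successively, then remove the weights by Hölder's inequality. This proves the first claim.

If $|D|=K+r-1$, then $s(D)\ge\Delta_t/\|F[D]\|^{K-1}$ for each of the $r$ sets $B_t\subset D$. Take the geometric mean of these bounds, and apply the first claim and Hölder's inequality. A longer $D$ contains at least $|D|/(2(K+r-1))$ disjoint intervals $D_l$ of that length. Then $s(D)^2\ge\sum_ls(D_l)^2$, and the convexity of $x^{-p/2}$ finishes the proof. □

In Lemmas B.2 and B.4, $\mathcal X$ is generated by all factors, all betas, and the residuals of a possibly empty set of stocks that no link uses.

**Lemma B.2.** *Let Assumptions 1 and 2 hold, together with Assumption 3 if $I_j=\widetilde I_j$. For a fixed link, $\mathbb E[Z_j\mid\mathcal X]=0$. For $\mathcal X$-measurable vectors $x$ and $y$,*

$$\mathbb E[(x'Z_jy)^2\mid\mathcal X]\le C\tau u_j^2\|x\|^2\|y\|^2/M .$$

*For each $p\ge2$, $\mathbb Eu_j^p\le C$ and $\mathbb Ez_j^p+\mathbb E\|V_j-\mathbb EV_j\|^p\le CM^{-p/2}$.*

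**Proof** The matrix $Z_j$ is the average over the group of

$$F[I_j]\beta_ie_i[\widetilde I_j]'+e_i[I_j]\beta_i'F[\widetilde I_j]'+\big(e_i[I_j]e_i[\widetilde I_j]'-\mathbb E[e_i[I_j]e_i[\widetilde I_j]'\mid\mathcal X]\big).$$

These terms are conditionally independent and centered. After multiplication by $x'$ and $y$, each has conditional variance at most

$$C\|x\|^2\|y\|^2\big\{1+(\|F[I_j]\|^2+\|F[\widetilde I_j]\|^2)\|\beta_i\|^2\big\}.$$

Summing gives the variance bound.

Each entry of each term has bounded moments. The Marcinkiewicz–Zygmund inequality, applied conditionally, bounds the $p$-th moment of each entry of $Z_j$ by $CM^{-p/2}$. There are at most $\tau^2$ entries, so Jensen's inequality gives the bound on $z_j$. The unconditional version of the same argument covers $V_j$. The bound on $u_j$ follows from the moments of the factors and betas. □

**Lemma B.3.** *Let $F$ and $Y$ have $K$ linearly independent columns, and suppose that $\epsilon=\|Z\|/(s(F)s(Y))\le1/4$. The leading $K$ left singular vectors of $FY'+Z$ span the column space of a matrix $F+\mathcal E$ with*

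$$\|\mathcal E\|\le2\|Z\|/s(Y),\qquad\|\mathcal E-Z(Y^+)'\|\le2\epsilon\|Z\|/s(Y).$$

**Proof** Let $(U,\Sigma,W)$ be the leading $K$ singular triples, and let $P$ project on the orthogonal complement of the columns of $Y$. We have $s(\Sigma)\ge(1-\epsilon)s(F)s(Y)$ and $PW=PZ'U\Sigma^{-1}$. Hence $\|PW\|\le4\epsilon/3\le1/3$, and so $s(Y'W)\ge2s(Y)/3$.

Put $\Theta=W(Y'W)^{-1}$. Since $Y'\Theta=I$, we have $\Theta=(Y^+)'+P\Theta$, with $\|\Theta\|\le2/s(Y)$ and $\|P\Theta\|\le2\epsilon/s(Y)$. Finally, $U\Sigma=(F+Z\Theta)Y'W$. Take $\mathcal E=Z\Theta$. □

**Lemma B.4.** *Under the assumptions of Lemma B.2, consider an $\mathcal X$-measurable chain on $D$. On the event that it is regular,*

$$\mathbb E\Big[\sum_{t\in D}(\widehat m_t-m_t)^2\,\Big|\,\mathcal X\Big]\le C|D|(\omega_D+v)+C\,\mathbb E\big[\,|D|\min(1,Q^2)+\tau Q\mid\mathcal X\big].$$

**Proof** All expectations are conditional on $\mathcal X$.

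*Step 1: the first-order errors form a martingale.* Put $Y_j=F[\widetilde I_j]V_j$, so that $s(Y_j)\ge\sqrt\tau/(2A\widetilde g_j)$. Define the $K\times K$ matrices

$$a_j=F[O_j]^+\big(Z_j(Y_j^+)'\big)[O_j],\qquad b_j=F[O_{j-1}]^+\big(Z_j(Y_j^+)'\big)[O_{j-1}].$$

Their norms are at most $Cq_jz_j$. The pairs $(a_j,b_j)$ are independent and centered. Lemma B.2, applied entry by entry, gives

$$v_j:=\mathbb E\|a_j-b_j\|_F^2\le Cu_j^2q_j^2/(M\tau).$$

Let $\Pi_1=I$ and $\Pi_{j+1}=(I+a_j-b_j)\Pi_j$, and put $\pi=\max_j\|\Pi_j-I\|$. The sequence $\Pi_j$ is a martingale, and $\mathbb E\|\Pi_{j+1}\|_F^2\le(1+v_j)\mathbb E\|\Pi_j\|_F^2$. Thus $\mathbb E\|\Pi_j-I\|_F^2\le K(e^{\sum_l v_l}-1)$. Doob's inequality gives

$$\mathbb E\min(1,\pi^2)\le Cv \tag{B.1}$$

when $\sum_lv_l\le1$. Otherwise (B.1) is trivial.

If $\omega_D$, $\pi$ or $Q$ exceeds a small constant $c_0$, then (A.1) bounds the loss by $C|D|\{\omega_D+\min(1,\pi^2)+\min(1,Q^2)\}$. In the remaining steps, all three are at most $c_0$.

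*Step 2: one splice.* We have $\|Z_j\|/(s(I_j)s(Y_j))\le2Aq_jz_j\le1/4$, so Lemma B.3 applies to $F[I_j]Y_j'+Z_j$. When $I_j=\widetilde I_j$, this matrix is symmetric, and its $K$ leading singular values are its $K$ largest eigenvalues. Adding $\Sigma_j$ then leaves the leading subspace unchanged. Hence $X_j=(F[I_j]+\mathcal E_j)H_j$ for some $K\times K$ matrix $H_j$, where $H_1$ is invertible and

$$\|\mathcal E_j\|\le C\sqrt\tau\rho_j/g_j,\qquad\|\mathcal E_j-Z_j(Y_j^+)'\|\le C\sqrt\tau\rho_j^2/g_j .$$

In particular, $\|\mathcal E_l\|\le C\rho_ls(O_j)$ for $l=j,j+1$. So $F[O_j]+\mathcal E_{j+1}[O_j]$ has full column rank. Recursion (2.3) becomes $H_{j+1}=(I+\Lambda_j)H_j$, with

$$\Lambda_j=\big(F[O_j]+\mathcal E_{j+1}[O_j]\big)^+\big(\mathcal E_j[O_j]-\mathcal E_{j+1}[O_j]\big).$$

Wedin (1973) shows that matrices $B$ and $B+E$ of equal rank satisfy $\|(B+E)^+-B^+\|\le2\|E\|\,\|B^+\|\,\|(B+E)^+\|$. It follows that

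$$\|\Lambda_j-(a_j-b_{j+1})\|\le C(\rho_j^2+\rho_{j+1}^2).$$

*Step 3: many splices.* Put $H=(I+b_1)H_1$ and $\Psi_j=(I+b_j)H_jH^{-1}$. Then $\Psi_1=I$, and

$$\Psi_{j+1}=(I+b_{j+1})(I+\Lambda_j)(I+b_j)^{-1}\Psi_j=(I+a_j-b_j+r_j)\Psi_j,$$

with $\|r_j\|\le C(\rho_j^2+\rho_{j+1}^2)$. Consequently

$$\Pi_{j+1}^{-1}\Psi_{j+1}=(I+\Pi_{j+1}^{-1}r_j\Pi_j)\,\Pi_j^{-1}\Psi_j .$$

This gives $\|\Pi_j^{-1}\Psi_j-I\|\le e^{CQ}-1$, and hence $\|\Psi_j-I\|\le C(\pi+Q)$.

Now $X_jH^{-1}=(F[I_j]+\mathcal E_j)(I+b_j)^{-1}\Psi_j$ and $\|F[D_j]\|_F\le\sqrt\tau u_j$. Therefore

$$\|X_j[D_j]H^{-1}-F[D_j]\|_F\le C\|F[D_j]\|_F(\pi+Q)+C\sqrt\tau\rho_j .$$

Square and sum over $j$. The matrix $E=\widehat FH^{-1}-F[D]$ satisfies

$$\|E\|^2\le C\{|D|(\pi^2+Q^2)+\tau Q\}. \tag{B.2}$$

*Step 4: the SDF.* Let $P$ and $\widehat P$ project on the columns of $F[D]$ and $\widehat F$. If $\|E\|<s(D)$, the two projections have equal rank, and

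$$\|\widehat P-P\|=\|(I-\widehat P)P\|=\|(I-\widehat P)EF[D]^+\|\le\|E\|/s(D).$$

If $\|E\|\ge s(D)$, the same bound is trivial. Since $s(D)^2\ge|D|/2$, we get $\|(\widehat P-P)\mathbf 1\|^2\le2\|E\|^2$. Moreover,

$$\|P\mathbf 1-F[D]\mu\|^2\le\frac{\|F[D]'(\mathbf 1-F[D]\mu)\|^2}{s(D)^2}\le4|D|\omega_D .$$

Because $m[D]-\widehat m[D]=\widehat P\mathbf 1-F[D]\mu$, these two bounds with (B.1) and (B.2) prove the lemma. □

**Lemma B.5 (van Trees).** *In the Gaussian economy, let $\vartheta$ collect the factors and, when they are random, the $G_c$. Let $p(\vartheta)$ be its density, as specified in the proof of Theorem 3.1. Let $\mathcal D$ be a smooth vector field whose coefficients and their derivatives grow at most polynomially. Put $\Xi=\operatorname{div}(p\mathcal D)/p$ and $\mathcal I=\mathbb E[(\mathcal D\log p(R\mid\vartheta))^2]$. Every estimator satisfies*

$$\mathbb E(\widehat m_t-m_t)^2\ge\frac{(\mathbb E[\mathcal Dm_t])^2}{\mathbb E\Xi^2+\mathcal I}.$$

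**Proof** We may assume that the left side is finite. Fix the returns $R$ and integrate by parts in $\vartheta$. There are no boundary terms, because $p$ is Gaussian in the factors and vanishes at the boundary of its support in the $G_c$. This gives

$$\mathbb E\big[(\widehat m_t-m_t)\{\Xi+\mathcal D\log p(R\mid\vartheta)\}\big]=\mathbb E[\mathcal Dm_t].$$

The second term in braces has mean zero given $\vartheta$, so it is uncorrelated with $\Xi$. The Cauchy–Schwarz inequality completes the proof. □
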